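# The Optimal Mixture of Anisotropic Gaussian Kernels Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing a regularization functional over a convex set of kernels is a convex problem, and Micchelli and Pontil (2005) showed that on $m$ examples it has a solution built from at most $m+2$ basic kernels. We determine how well this problem can be approximated when the basic kernels are Gaussians of unit height with one width per variable. A single narrow Gaussian, chosen without looking at the outputs, is within a factor $2m$ of the optimum. We prove that, when the dimension is part of the input, reaching the factor $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. This holds for minimal norm interpolation and for the square and hinge losses. It also holds for every larger set of normalized translation invariant kernels.

We then locate the dimension $d$ at which the difficulty begins, for integer inputs bounded by $m$. The square loss problem can be solved within a factor $1+o(1)$ in polynomial time if $d\le \ln m/\ln\ln m$. Under the randomized exponential time hypothesis, for every $\eta>0$, the factor $m^{1-\varepsilon}$ is out of reach once $d$ may be as large as $(\ln m)^{1+\eta}$, or $(\ln m)^{\eta}$ for full covariance matrices.

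## 1. Introduction

Let $D=((x_j,y_j):j\in\mathbb N_m)$ be a list of examples in $\mathbb R^d\times\{-1,1\}$, repetitions being allowed, where $\mathbb N_m:=\{1,\dots,m\}$. A kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ can be scored on these data by the regularization functional

$$Q_\mu(K):=\inf\Big\{\sum_{j\in\mathbb N_m}V(y_jf(x_j))+\mu\|f\|_K^2:f\in\mathcal H_K\Big\}$$

or by the cost of interpolation

$$\rho(K):=\inf\{\|f\|_K^2:f\in\mathcal H_K,\ f(x_j)=y_j,\ j\in\mathbb N_m\}.$$

Throughout, $\mu>0$ is fixed and $V:\mathbb R\to\mathbb R_+$ is a fixed convex function with $V(1)=0<V(0)$. The square loss $(1-t)^2$ and the hinge loss $(1-t)_+$ are examples. To learn the kernel from a set $\mathcal K$ is to solve one of the problems

$$Q_\mu(\mathcal K):=\inf\{Q_\mu(K):K\in\mathcal K\},\qquad \rho(\mathcal K):=\inf\{\rho(K):K\in\mathcal K\}.\tag{1}$$

Lanckriet et al. (2004) solved problems of this kind by semi-definite programming when $\mathcal K$ is generated by finitely many kernels. Micchelli and Pontil (2005) allowed $\mathcal K$ to be the convex hull of a continuum of basic kernels. They proved that the problem remains convex and that at most $m+2$ basic kernels are needed. Part of their motivation was that the usual ways of tuning many kernel parameters are either too expensive or subject to local minima. They proposed Gaussians indexed by a covariance matrix as basic kernels, and expressed the hope that their characterization of the optimum would lead to practical algorithms.

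The statistical side of this proposal is sound: for predictors of bounded norm, a number of examples polynomial in $d$ suffices (Srebro and Ben-David, 2006; Ying and Campbell, 2010). We address the computational side. Does passing to the convex hull make it tractable to learn many kernel parameters?

For a positive semi-definite $d\times d$ matrix $A$ we let

$$G_A(x,t):=e^{-(x-t,A(x-t))},\qquad x,t\in\mathbb R^d,$$

where $(\cdot,\cdot)$ is the standard inner product. We consider three convex sets $\mathcal D_d\subseteq\mathcal F_d\subseteq\mathcal T_d$. The set $\mathcal D_d$ is the convex hull of the kernels $G_A$ with $A$ diagonal, and $\mathcal F_d$ is the convex hull of all $G_A$. The set $\mathcal T_d$ consists of all continuous translation invariant kernels with $K(x,x)=1$. By Bochner's theorem these have the form

$$K(x,t)=\int_{\mathbb R^d}e^{\mathrm i(w,x-t)}dp(w)\tag{2}$$

with $p$ a symmetric probability measure.

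Our main result is that, unless P = NP, no polynomial time algorithm approximates (1) within $m^{1-\varepsilon}$, for any set $\mathcal K$ between $\mathcal D_d$ and $\mathcal T_d$. Since the factor $2m$ is achieved by ignoring the outputs, the exponent is optimal. Since $\mathcal K$ is arbitrary, the difficulty cannot be removed by relaxing the problem to a larger set of normalized translation invariant kernels.

Section 2 proves this result. Section 3 shows that, under the randomized exponential time hypothesis, the square loss problem for $\mathcal D_d$ passes from easy to inapproximable at $d=(\ln m)^{1\pm o(1)}$, and that $\mathcal F_d$ is hard in much lower dimension. Section 4 discusses earlier work and draws consequences for other selection criteria and for prediction. The appendix records the results we quote and proves an amplification lemma.

## 2. Hardness of the Optimal Gaussian Mixture

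We write $K_{\mathbf x}$ for the matrix $(K(x_i,x_j):i,j\in\mathbb N_m)$ and $y$ for the vector of outputs. An algorithm *approximates* a quantity $q$ within a factor $\alpha$ if it returns a number in $[q,\alpha q]$. We begin with what can be done without learning.

**Proposition 1** *Let $s$ be the least distance between distinct inputs and let $a\ge s^{-2}\ln(2m)$. Then $Q_\mu(G_{aI})\le 2m\,Q_\mu(\mathcal T_d)$ and $\rho(G_{aI})\le 2m\,\rho(\mathcal T_d)$.*

PROOF. On the distinct inputs, the matrix of $G_{aI}$ has unit diagonal and other entries at most $1/(2m)$. Its eigenvalues are therefore at least $1/2$. If $K\in\mathcal T_d$ and $f\in\mathcal H_K$, then $|f(x)|\le\|f\|_K$ for all $x$. Hence the values of $f$ at the inputs can be interpolated in $\mathcal H_{G_{aI}}$ with squared norm at most $2m\|f\|_K^2$. □

**Theorem 2** *For every $\varepsilon\in(0,1)$ it is NP-hard, given $m$ examples in $\{-4,\dots,4\}^d\times\{-1,1\}$ with $d\le m^\varepsilon$, to distinguish between the following two cases.*

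*(Y) There is a $K\in\mathcal D_d$ with $\rho(K)\le m^{\varepsilon}$.*

*(N) Every $K\in\mathcal T_d$ satisfies $(y,K_{\mathbf x}y)\le m^{1+\varepsilon}$.*

**Corollary 3** *Suppose that $\mathcal D_d\subseteq\mathcal K_d\subseteq\mathcal T_d$ for every $d$. For every $\varepsilon\in(0,1)$ it is NP-hard to approximate $\rho(\mathcal K_d)$, or $Q_\mu(\mathcal K_d)$, within a factor $m^{1-\varepsilon}$.*

PROOF. In case (Y) we have $\rho(\mathcal K_d)\le m^\varepsilon$ and $Q_\mu(\mathcal K_d)\le\mu m^\varepsilon$. In case (N), the Cauchy–Schwarz inequality gives, for $K\in\mathcal T_d$ and $f\in\mathcal H_K$,

$$\Big|\frac1m\sum_{j\in\mathbb N_m}y_jf(x_j)\Big|^2\le\frac{(y,K_{\mathbf x}y)}{m^2}\|f\|_K^2\le m^{\varepsilon-1}\|f\|_K^2.\tag{3}$$

Thus $\rho(\mathcal K_d)\ge m^{1-\varepsilon}$.

Choose $t_0>0$ such that $V\ge V(0)/2$ on $[-t_0,t_0]$. By (3) and Jensen's inequality, either $\|f\|_K^2\ge t_0^2m^{1-\varepsilon}$ or the total loss of $f$ is at least $mV(0)/2$. Hence $Q_\mu(\mathcal K_d)\ge c\,m^{1-\varepsilon}$, where $c>0$ depends only on $V$ and $\mu$.

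For large $m$ the two cases differ by a factor greater than $m^{1-3\varepsilon}$, and $\varepsilon$ is arbitrary. □

To prove Theorem 2 we shall build data for which (Y) holds if a constraint system is satisfiable, and whose outputs are nearly orthogonal to every plane wave if it is far from satisfiable. For a finitely supported distribution $P$ of examples we define

$$\operatorname{bias}(P):=\sup\big\{\big|\mathbb E_P\,y\,e^{\mathrm i(w,x)}\big|:w\in\mathbb R^d\big\}.$$

A list is identified with the uniform distribution on its entries.

**Lemma 4** *(a) If $K_1,\dots,K_n$ belong to a convex set $\mathcal K$ and $f_r\in\mathcal H_{K_r}$, then $\|\sum_r f_r\|_K\le\sum_r\|f_r\|_{K_r}$ for some $K\in\mathcal K$.*

*(b) If $K\in\mathcal T_d$ and $f\in\mathcal H_K$, then $|\mathbb E_P\,yf(x)|\le\operatorname{bias}(P)\|f\|_K$. Moreover, (N) holds whenever $\operatorname{bias}(D)^2\le m^{\varepsilon-1}$.*

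PROOF. Part (a) is contained in Lemma 8 of Micchelli and Pontil (2005). For $K=\sum_r\lambda_rK_r$ the squared norm of the sum is at most $\sum_r\|f_r\|^2_{K_r}/\lambda_r$, and one takes $\lambda_r$ proportional to $\|f_r\|_{K_r}$.

For (b), equation (2) gives

$$\|\mathbb E_P\,yK(x,\cdot)\|_K^2=\int|\mathbb E_P\,ye^{\mathrm i(w,x)}|^2dp(w)\le\operatorname{bias}(P)^2 .$$

The first claim follows from the reproducing property. When $P=D$ the left hand side equals $m^{-2}(y,K_{\mathbf x}y)$, which proves the second. □

We store a sign in the magnitude of an integer. Define $h$ on $\{-4,\dots,4\}$ by

$$h(0)=0,\qquad h(\pm1)=h(\pm2)=-1,\qquad h(\pm3)=h(\pm4)=1.$$

Gaussian mixtures can multiply stored signs at a cost which depends on how many signs are present, but not on how many positions they might occupy.

**Lemma 5** *There is an absolute constant $R\ge8$ with the following property. For every $S\subseteq\mathbb N_d$ and $q\ge1$ there are $K\in\mathcal D_d$ and $f\in\mathcal H_K$ such that $\|f\|_K\le R^q$ and*

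$$f(x)=\prod_{i\in S:\,x_i\ne0}h(x_i)$$

*for every $x\in\{-4,\dots,4\}^d$ with exactly $q$ nonzero coordinates in $S$.*

PROOF. The matrix $(e^{-at^2}:a,t\in\{0,\dots,4\})$ is a Vandermonde matrix with distinct nodes. Since $h$ is even, there are numbers $b_a$ with $h(t)=\sum_{a=0}^4b_ae^{-at^2}$ on $\{-4,\dots,4\}$. They sum to $h(0)=0$.

Let $\xi_0:=1/(5\max_a|b_a|)$ and $g(t):=\frac15\sum_{a=0}^4e^{-at^2}$. For $\xi\in[0,\xi_0]$ the numbers $\frac15+\xi b_a$ form a probability vector, so

$$K_\xi(x,t):=\prod_{i\in S}\sum_{a=0}^4\Big(\frac15+\xi b_a\Big)e^{-a(x_i-t_i)^2}$$

belongs to $\mathcal D_d$. The function $K_\xi(\cdot,0)$ has norm one in $\mathcal H_{K_\xi}$.

For $x$ as in the statement, $K_\xi(x,0)=\prod_{i\in S:\,x_i\neq0}(g(x_i)+\xi h(x_i))$. This is a polynomial of degree $q$ in $\xi$ whose leading coefficient is the desired product. A finite difference of order $q$ extracts that coefficient, so we set

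$$f:=\frac{(q/\xi_0)^q}{q!}\sum_{r=0}^q(-1)^{q-r}\binom qrK_{r\xi_0/q}(\cdot,0).$$

The absolute values of the coefficients sum to at most $(2e/\xi_0)^q$. Lemma 4(a) completes the proof with $R:=\max(8,2e/\xi_0)$. □

We reduce from *label cover*. An instance consists of a bipartite multigraph with vertex set $Z$, edge set $E$ and no isolated vertices, an integer $L$, and a map $\pi_e:\mathbb N_L\to\{0\}\cup\mathbb N_L$ for each edge. A labeling $\sigma:Z\to\mathbb N_L$ *satisfies* an edge $e$ with left end $u$ and right end $v$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. For every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish value one from value at most $\gamma$ (Theorem 12).

For $\tau\in\{-1,1\}$ let $\nu_\tau$ be the uniform distribution on the four points of $h^{-1}(\tau)$. To an edge $e$ with ends $u,v$ we attach a distribution $P_e$ of examples, whose coordinates are indexed by $Z\times\mathbb N_L$. First we draw independent uniform signs $y,\tau_0,\dots,\tau_L$. Then, independently for all $\ell\in\mathbb N_L$, we draw

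$$x_{v,\ell}\sim\nu_{\tau_\ell},\qquad x_{u,\ell}\sim\nu_{y\tau_{\pi_e(\ell)}}.$$

All other coordinates are zero. If $\sigma$ satisfies $e$, then every example produced in this way obeys

$$y=h(x_{u,\sigma(u)})\,h(x_{v,\sigma(v)}).\tag{4}$$

The next lemma is a converse: a plane wave which correlates with the outputs yields a labeling. We set $B_e(w):=|\mathbb E_{P_e}\,ye^{\mathrm i(w,x)}|$.

**Lemma 6** *For every $w\in\mathbb R^{Z\times\mathbb N_L}$ there is a random labeling $\sigma$ such that, for every edge $e$,*

$$B_e(w)\le400\,\Pr(\sigma\text{ satisfies }e).$$

PROOF. The characteristic functions of $\nu_{-1}$ and $\nu_1$ at $\theta\in\mathbb R$ are $\cos\frac\theta2\cos\frac{3\theta}2$ and $\cos\frac\theta2\cos\frac{7\theta}2$. Write that of $\nu_\tau$ as $\alpha(\theta)+\tau\beta(\theta)$ and let $r:=|\alpha|+|\beta|$. Then $r=\max|\alpha\pm\beta|\le|\cos\frac\theta2|$, and

$$|\beta|=\Big|\cos\frac\theta2\,\sin\frac{5\theta}2\,\sin\theta\Big|\le10\sin^2\frac\theta2\le20(1-r).\tag{5}$$

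We write $\alpha_{z\ell},\beta_{z\ell},r_{z\ell}$ for the values at $\theta=w_{z,\ell}$, and define

$$q_z(\ell):=|\beta_{z\ell}|\prod_{\ell'\ne\ell}r_{z\ell'}\quad(\ell\in\mathbb N_L),\qquad q_z(0):=0.$$

The sum $\sum_\ell(1-r_{z\ell})\prod_{\ell'\ne\ell}r_{z\ell'}$ is the probability that exactly one of $L$ independent events occurs. So (5) gives $\sum_\ell q_z(\ell)\le20$. We may therefore choose the labels $\sigma(z)$ independently, with $\Pr(\sigma(z)=\ell)\ge q_z(\ell)/20$.

Conditioning on the signs, we have

$$\mathbb E_{P_e}\,ye^{\mathrm i(w,x)}=\mathbb E\Big[y\prod_{\ell\in\mathbb N_L}(\alpha_{u\ell}+y\tau_{\pi_e(\ell)}\beta_{u\ell})\prod_{\ell\in\mathbb N_L}(\alpha_{v\ell}+\tau_\ell\beta_{v\ell})\Big].$$

Expand both products. Each term is indexed by the sets $I,J\subseteq\mathbb N_L$ of factors, in the first and second product respectively, from which $\beta$ is taken. Its random sign is

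$$y^{1+|I|}\prod_{\ell\in I}\tau_{\pi_e(\ell)}\prod_{\ell\in J}\tau_\ell .$$

Suppose that this sign has nonzero mean. Then $|I|$ is odd, so some $\tau_j$ occurs an odd number of times in the product over $I$. It must then also occur in the product over $J$. Hence there is an $\ell\in I$ with $\pi_e(\ell)\in J$.

For fixed $\ell$, the absolute values of all terms with $\ell\in I$ and $\pi_e(\ell)\in J$ sum to $q_u(\ell)q_v(\pi_e(\ell))$. Consequently

$$B_e(w)\le\sum_{\ell\in\mathbb N_L}q_u(\ell)\,q_v(\pi_e(\ell))\le400\Pr(\sigma\text{ satisfies }e).\qquad\square$$

Let $P$ be the average of the $P_e$ over $e\in E$. By Lemma 6,

$$\operatorname{bias}(P)\le400\gamma\quad\text{if the value is at most }\gamma.\tag{6}$$

The constant $R$ does not depend on $\gamma$. We can therefore take products of examples and make the bias fall much faster than the norm in Lemma 5 grows. To reach the exponent $1-\varepsilon$, however, a list of $m$ products must have bias close to $m^{-1/2}$. The following version of a construction of Ta-Shma (2017) achieves this deterministically. It is proved in the appendix.

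**Lemma 7** *For every $\varepsilon\in(0,1)$ and $M\ge1$ there are a $\delta>0$ and an algorithm with the following property. Given $n\ge2$, it produces in time polynomial in $n$ an integer $k\ge1$ and a list $W$ of $m$ sequences in $(\mathbb N_n)^k$ such that $n^4\le m^\varepsilon$, $M^k\le m^\varepsilon$, and*

$$\Big|\frac1m\sum_{\omega\in W}\prod_{i\in\mathbb N_k}\varphi_i(\omega_i)\Big|^2\le m^{\varepsilon-1}$$

*for all functions $\varphi_i:\mathbb N_n\to\mathbb C$ which are bounded by one and have averages of modulus at most $\delta$.*

PROOF OF THEOREM 2. Take $\delta$ from Lemma 7 with $M=R^4$, and consider label cover with $\gamma=\delta/400$. Enumerating the random choices represents $P$ as a list $((x^{a},y^{a}):a\in\mathbb N_n)$ with $n=|E|\,2^{L+2}4^{2L}$. Here $L$ is a constant.

For each $\omega\in W$ we form the example with input $(x^{\omega_1},\dots,x^{\omega_k})$ and output $\prod_iy^{\omega_i}$. This list $D$ is computed in polynomial time. Its dimension satisfies

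$$d=kL|Z|\le R^{2k}n\le m^\varepsilon.$$

Suppose that $\sigma$ satisfies all edges. Let $S$ consist of the coordinates $(z,\sigma(z))$, $z\in Z$, in each of the $k$ blocks. Every input has exactly $2k$ nonzero coordinates in $S$. By (4), its output is the product of the signs stored there. Lemma 5 gives a $K\in\mathcal D_d$ with $\rho(K)\le R^{4k}\le m^\varepsilon$, which is (Y).

Suppose that the value is at most $\gamma$. Given $w=(w_1,\dots,w_k)$, set $\varphi_i(a):=y^ae^{\mathrm i(w_i,x^a)}$. By (6) these functions have averages of modulus at most $\delta$. Lemma 7 gives $\operatorname{bias}(D)^2\le m^{\varepsilon-1}$, and (N) follows from Lemma 4(b). □

Degenerate or unbounded widths play no essential role here. The matrices $A$ in Lemma 5 have entries in $\{0,\dots,4\}$. Replacing each by $A+m^{-3}I$ multiplies $f(x)$ by $e^{-\|x\|^2/m^3}$, which leaves residuals of size at most $16m^{-2}$. As in Proposition 1, for large $m$ these can be interpolated in $\mathcal H_{G_{mI}}$ with norm at most one. Corollary 3 therefore also holds for mixtures of Gaussians whose diagonals lie in $[m^{-3},m]^d$. This is a compact family of strictly positive definite kernels, of the kind treated in Theorem 20 of Micchelli and Pontil (2005).

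## 3. Inputs of Low Dimension

We now ask how many widths can be learned efficiently. A logarithmic grid handles almost $\ln m$ of them.

**Proposition 8** *Let $V$ be the square loss, let the inputs lie in $\{-m,\dots,m\}^d$ and let $d\le\ln m/\ln\ln m$. Then a kernel $K\in\mathcal D_d$ with $Q_\mu(K)\le(1+o(1))Q_\mu(\mathcal D_d)$, as $m\to\infty$, can be computed in polynomial time.*

PROOF. For the square loss, $Q_\mu(K)=\mu(y,(K_{\mathbf x}+\mu I)^{-1}y)$ (Micchelli and Pontil, 2005, Lemma 14).

Given a diagonal $A$, move each diagonal entry to the nearest point of $[m^{-5},m]$ and call the result $A'$. Each entry of the kernel matrix changes by at most $4dm^{-3}+e^{-m}$, so the change in operator norm is $o(1)$.

Next, round the diagonal of $A'$ upwards to a geometric grid which starts at $m^{-5}$ and has ratio $1+1/(d\lceil\ln m\rceil)$. Call the result $A''$. Comparing the Gaussian densities in (2) gives

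$$(G_{A'})_{\mathbf x}\preceq\Big(\frac{\det A''}{\det A'}\Big)^{1/2}(G_{A''})_{\mathbf x}\preceq(1+o(1))(G_{A''})_{\mathbf x}.$$

Taking convex combinations, we find for every $K\in\mathcal D_d$ a mixture $K''$ of grid kernels such that $K_{\mathbf x}+\mu I\preceq(1+o(1))(K''_{\mathbf x}+\mu I)$. Hence $Q_\mu(K'')\le(1+o(1))Q_\mu(K)$.

There are $O(d\ln^2m)^d=m^{O(1)}$ grid kernels. The objective is a convex function of their weights, has polynomially bounded gradient, and is at least $\mu m/(m+\mu)$. The ellipsoid method minimizes it to additive accuracy $1/m$ in polynomial time. □

The *randomized exponential time hypothesis* states that no bounded error randomized algorithm decides 3SAT on $n$ variables in time $2^{o(n)}$. By the sparsification lemma, $n$ may equally be taken to be the number of clauses (Impagliazzo, Paturi and Zane, 2001). Under this hypothesis the range of $d$ in Proposition 8 is nearly the best possible.

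**Theorem 9** *Assume the randomized exponential time hypothesis, and let $\varepsilon,\eta\in(0,1)$. No randomized polynomial time algorithm approximates $\rho(\mathcal K_d)$, or $Q_\mu(\mathcal K_d)$, within a factor $m^{1-\varepsilon}$ in either of the following settings.*

*(a) $\mathcal D_d\subseteq\mathcal K_d\subseteq\mathcal T_d$, the inputs lie in $\{-4,\dots,4\}^d$, and $d\le(\ln m)^{1+\eta}$.*

*(b) $\mathcal F_d\subseteq\mathcal K_d\subseteq\mathcal T_d$, the inputs lie in $\{-m,\dots,m\}^d$, and $d\le(\ln m)^{\eta}$.*

PROOF. From a formula with $n$ clauses we shall generate $m=2^{o(n)}$ examples in time polynomial in $m$. If the formula is satisfiable, they will obey $\rho(\mathcal K_d)\le m^\varepsilon$. If it is not, they will obey (N) with probability at least $0.99$. Since $\varepsilon$ is arbitrary, the theorem then follows as in Corollary 3. We assume throughout that $n$ is large.

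(a) The idea is to place the $k$ examples in the same coordinates instead of concatenating them. Let $1/\delta$ be an integer with $\delta^{-\varepsilon}\ge R^4$, and let $\gamma=\delta/800$. Theorem 12 provides a label cover instance with $N\le n^{1+o(1)}$ edges. By repeating all edges equally often we may assume that $N\ge n$.

Replace each vertex by as many copies as its degree. A *random edge* now means a uniform edge of the original graph, joined to a uniform copy of each of its ends. Each of the $2N$ copies is an end of a random edge with probability $1/N$.

If the original value is at most $\gamma$, any labeling of the copies satisfies a random edge with probability at most $\gamma$. Indeed, this probability is the expected fraction of edges satisfied when each vertex takes the label of an independently chosen random copy. We define $P_e$ and $B_e$ on the new graph, in dimension $d=2LN$.

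Set $k:=\lceil N^{1-\eta/4}\rceil$ and $m:=\delta^{-2k}$. Then

$$\ln m=o(n),\qquad d=O\big((\ln m)^{1+\eta/3}\big),\qquad R^{4k}\le m^{\varepsilon/2}.$$

Draw random edges $e_1,\dots,e_k$ in turn, each conditioned to share no end with the earlier ones. Draw independent examples from $P_{e_1},\dots,P_{e_k}$, add their inputs and multiply their outputs. Call the resulting distribution $P'$, and let $D$ consist of $m$ independent draws from it.

Suppose that the formula is satisfiable. Give each copy the label of its vertex in a satisfying labeling $\sigma$, and let $S$ be the set of coordinates $(z,\sigma(z))$. Each input has exactly $2k$ nonzero coordinates in $S$. By (4) and Lemma 5, $\rho(\mathcal D_d)\le R^{4k}\le m^{\varepsilon/2}$.

Suppose that the formula is not satisfiable. Each conditioning event has probability at least $1-2k/N\ge1/2$. By Lemma 6, the mean of $B_{e_i}(w)$ given the earlier edges is at most $800\gamma=\delta$. Therefore

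$$\operatorname{bias}(P')\le\sup_w\mathbb E\prod_{i\in\mathbb N_k}B_{e_i}(w)\le\delta^k=m^{-1/2}.$$

The inputs are integer vectors, so it suffices to consider $w\in[0,2\pi]^d$. Rounding $w$ to a grid of mesh $1/(4dm)$ changes $e^{\mathrm i(w,x)}$ by at most $1/m$, and the grid has at most $(27dm)^d$ points. Hoeffding's inequality and a union bound show that, with probability at least $0.99$,

$$\operatorname{bias}(D)\le m^{-1/2}+\frac2m+O\Big(\sqrt{\frac{d\ln(dm)}m}\Big)\le m^{(\varepsilon-1)/2}.$$

Lemma 4(b) now gives (N).

(b) We compress the same data by the Chinese remainder theorem. Let $r:=\lfloor(\ln m)^{1-\eta/2}\rfloor$ and let $\Pi$ be the product of the $r$ smallest primes greater than $8$. Then $\Pi=e^{O(r\ln r)}=m^{o(1)}$.

Split the coordinates into $\tilde d:=\lceil d/r\rceil\le(\ln m)^\eta$ groups of size at most $r$. Give each coordinate $i$ one of these primes $p_i$, using distinct primes within a group. For each group $g$ set

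$$\tilde x_g:=\sum_{i\in g}x_i\,\Pi/p_i .$$

Then $|\tilde x_g|\le4r\Pi\le m$. The map $x\mapsto\tilde x$ is linear, so it does not increase the bias. This settles the unsatisfiable case.

In the satisfiable case, define $\psi_i$ on the integers modulo $p_i$ by $\psi_i(0)=1$, $\psi_i(t)=h(t)/8$ for $1\le|t|\le4$, and $\psi_i(t)=0$ otherwise. Its Fourier coefficients are nonnegative and sum to one. On the data,

$$y=8^{2k}\prod_{i\in S}\psi_i(x_i).$$

For $i\in g$ we have $\tilde x_g\equiv x_i\Pi/p_i$ modulo $p_i$, and $\Pi/p_i$ is invertible modulo $p_i$. Every product of characters $\prod_ie^{2\pi\mathrm it_ix_i/p_i}$ therefore equals $e^{2\pi\mathrm i(v,\tilde x)/\Pi}$ for some $v\in\{0,\dots,\Pi-1\}^{\tilde d}$. Taking real parts, we see that on the data $8^{-2k}y$ is a convex combination of the functions $\cos(2\pi(v,\tilde x)/\Pi)$.

For each $v$, the integer $(v,\tilde x)$ takes at most $9r\tilde d\,\Pi^2=m^{o(1)}$ values on the data. Choose one input for each value. On these inputs the kernel $G_{2vv^\top}$ has entries $e^{-2(a-b)^2}$, where $a,b$ range over a set of integers. By diagonal dominance its eigenvalues are at least $1/2$.

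Each cosine can thus be matched on all the data by a function of squared norm $m^{o(1)}$ in $\mathcal H_{G_{2vv^\top}}$. Lemma 4(a) gives $\rho(\mathcal F_{\tilde d})\le8^{4k}m^{o(1)}\le m^\varepsilon$. □

## 4. Discussion

We first compare these results with earlier ones and then apply the construction to some neighboring problems.

### 4.1 Related Works

Algorithms for continuously parameterized kernels typically add one basic kernel at a time, found by maximizing $(c,G_{\mathbf x}c)$ for a current vector $c$ (Argyriou, Micchelli and Pontil, 2005; Gehler and Nowozin, 2008). This inner problem is not concave, and Argyriou et al. (2006) treat it by global optimization. Kang and Xu (2025) apply the same convex framework to Gaussian process models with many inputs. For convex neural networks, Bach (2017) discusses the hardness of the corresponding inner step.

Hardness of an inner step concerns one family of algorithms. Corollary 3 concerns the value of the convex problem itself, and we know of no earlier inapproximability result for that value.

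The closest hardness results come from Boolean learning. Alekhnovich et al. (2008) show that DNF formulas are hard to learn by unions of halfspaces. Khot and Saket (2008) show that two-term DNF formulas are hard to learn weakly by DNF formulas with a constant number of terms. Ghoshal and Saket (2021) extend this to functions of a constant number of halfspaces. Like the last two works, we reduce from a constraint problem of label cover type, and decoding a labeling from Fourier coefficients goes back to Håstad (2001). Our problem calls for two particular ingredients: exact interpolation by Gaussians at a cost independent of the instance (Lemma 5), and a bound valid at every real frequency (Lemma 6).

Daniely and Vardi (2021) rule out learning several related classes by arbitrary hypotheses, assuming that local pseudorandom generators exist. Theorem 2 needs no average-case assumption.

The construction in Lemma 7 is due to Ta-Shma (2017). It was extended to complex and matrix valued functions by Jalan and Moshkovitz (2021) and Jeronimo et al. (2022). We include a proof because we need a different function at each step and a bound on the length $k$. Sampling from a product instance, as in Theorem 9, follows an idea of Berman and Schnitger (1992).

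### 4.2 Extensions

Two other common criteria are the unnormalized alignment $(y,K_{\mathbf x}y)$ and the Gaussian process marginal likelihood. With signal variance $s$ and noise variance $\mu$, maximizing the latter means minimizing

$$\mathcal L_{s,\mu}(K):=(y,(sK_{\mathbf x}+\mu I)^{-1}y)+\ln\det(sK_{\mathbf x}+\mu I).$$

**Corollary 10** *For every $\varepsilon\in(0,1)$ the following tasks are NP-hard.*

*(a) Approximating the supremum of $(y,(G_A)_{\mathbf x}y)$ over diagonal $A$ within a factor $m^{1-\varepsilon}$.*

*(b) Computing the infimum of $\mathcal L_{1,\mu}$ over $\mathcal K_d$ to additive error $m^{1-\varepsilon}$, where $\mathcal D_d\subseteq\mathcal K_d\subseteq\mathcal T_d$.*

*(c) Computing the infimum of $\mathcal L_{1/m,1}(G_A)$ over diagonal $A$ to additive error $m^{1-\varepsilon}$.*

PROOF. We apply Theorem 2 with $\varepsilon':=\varepsilon/5$.

(a) In case (Y), the first inequality in (3) gives $(y,K_{\mathbf x}y)\ge m^{2-\varepsilon'}$. The same bound then holds for one of the Gaussians in the mixture $K$. In case (N) the supremum is at most $m^{1+\varepsilon'}$.

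(b) In case (Y), let $K':=tK+(1-t)G_0$ with $t=m^{-1/2}$. Since $G_0$ has rank one,

$$\mathcal L_{1,\mu}(K')-m\ln\mu\le\frac{\rho(K)}t+\frac{tm}\mu+\ln\Big(1+\frac m\mu\Big)=O(m^{1/2+\varepsilon'}).$$

In case (N), the Cauchy–Schwarz inequality gives, for every $K\in\mathcal T_d$,

$$\mathcal L_{1,\mu}(K)-m\ln\mu\ge\frac{m^2}{(y,(K_{\mathbf x}+\mu I)y)}\ge\frac{m^{1-\varepsilon'}}{1+\mu}.$$

(c) The matrix $K_{\mathbf x}/m$ is positive semi-definite with trace one. Hence

$$m-\frac{(y,K_{\mathbf x}y)}m\le\mathcal L_{1/m,1}(K)\le m+1-\frac{(y,K_{\mathbf x}y)}{2m},$$

and the bounds from (a) apply. □

One may care only about prediction and not about the value of a criterion. This does not help as long as the predictor has polynomial norm for some kernel in $\mathcal T_d$. Call a distribution on $\{-4,\dots,4\}^d\times\{-1,1\}$ *realizable* if $y=f(x)$ almost surely for some $K\in\mathcal D_d$ and some $f$ with $\|f\|_K\le d$.

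**Corollary 11** *Let $C\ge1$. Consider an algorithm which draws independent examples and runs in time polynomial in $d$. Suppose that it always returns a function $g$, computable in polynomial time, with $\|g\|_K\le d^C$ for some $K\in\mathcal T_d$. If it achieves $\mathbb E\,yg(x)\ge d^{-C}$ with probability at least $2/3$ on every realizable distribution, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

PROOF. Consider label cover with $400\gamma=R^{-10C}$. Let $d_0:=L|Z|$, which we may assume is large, and let $k:=\lfloor\ln d_0/(2\ln R)\rfloor$. Concatenate $k$ independent examples from $P$ and multiply their outputs. This distribution has dimension $d=kd_0\le d_0^2$ and can be sampled efficiently.

If the value is one, the distribution is realizable by Lemma 5, because $R^{2k}\le d$. If the value is at most $\gamma$, its bias is at most $R^{-10Ck}\le d^{-2C}/4$ by (6). Lemma 4(b) then gives $\mathbb E\,yg(x)\le d^{-C}/4$.

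Since $|g|\le d^C$, polynomially many fresh examples distinguish the two cases. □

The corollary covers networks with one hidden layer, a fixed Lipschitz activation, and polynomially bounded size and weights. On the bounded input set, a unit with weight vector $w$ agrees with a function of polynomial norm for the kernel $e^{-|(w,x-t)|}\in\mathcal T_d$, because the one-dimensional Laplace kernel generates the Sobolev space $H^1(\mathbb R)$. Lemma 4(a) then applies to the sum of the units.

## 5. Conclusion

Learning a mixture of Gaussians with one width per variable is a convex problem with sparse solutions. Nevertheless, unless P = NP, the best worst-case approximation factor achievable in polynomial time is $m^{1-o(1)}$, essentially that of a kernel which ignores the outputs. For the square loss and bounded integer inputs, the randomized exponential time hypothesis places the transition at about $\ln m$ variables.

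These are worst-case results. They do not concern the isotropic radial class, which has a single parameter, and they leave room for efficient methods under assumptions on the input distribution. Two questions remain open here. One is whether full covariances are hard in every unbounded dimension. The other is whether the factor $m^{1-\varepsilon}$ is NP-hard to reach when $Q_\mu$ is minimized over single Gaussians instead of their mixtures.

## Appendix A

We use two published results. The first part of the following theorem is due to Arora et al. (1998) and Raz (1998), and the size bound to Moshkovitz and Raz (2010).

**Theorem 12** *For every $\gamma>0$ there are an $L$ and a polynomial time reduction from 3SAT to label cover with $L$ labels, which maps satisfiable formulas to instances of value one and unsatisfiable formulas to instances of value at most $\gamma$. The reduction can be chosen so that a formula with $n$ clauses yields at most $n^{1+o(1)}$ edges.*

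The second is the Margulis–Gabber–Galil expander (see Hoory, Linial and Wigderson, 2006, Section 8).

**Theorem 13** *For every $n$ there are eight explicit permutations of $\Gamma:=(\mathbb Z/n\mathbb Z)^2$ whose averaging operator has norm at most $5\sqrt2/8<0.9$ on the functions of mean zero.*

PROOF OF LEMMA 7. We use an integer $s\ge1$ and a number $\lambda\in(0,1)$, to be chosen at the end in terms of $\varepsilon$ and $M$ only. Set $\delta:=\lambda^s$ and $r:=\lceil10s\ln(1/\lambda)\rceil$.

Index the $8^r$ words of length $r$ in the permutations of Theorem 13 by the group $F:=(\mathbb Z/2\mathbb Z)^{3r}$. Write $T_c$ for the permutation of $\Gamma$ with index $c\in F$. The operator $(A\psi)(a):=\mathbb E_c\,\psi(T_ca)$ is within $0.9^r\le\delta$, in norm, of the projection onto the constants.

Let $Y:=F^{2s}$. There is a list $C$ of $\lceil10rs/\lambda^2\rceil$ elements of $Y$ on which every nontrivial character has average of modulus at most $\lambda$. Indeed, by Hoeffding's inequality a random list fails with probability at most $2^{6rs+1}e^{-5rs}<1$. This list does not depend on $n$, so it can be built into the algorithm.

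We define a walk on $\Gamma\times Y$, started at a uniform point $(a,b)$. A *shift* adds a uniform element of $C$ to $b$. A *round* consists of one shift followed by these steps for $i=1,\dots,s$:

1. Replace $a$ by $T_{b_{2i-1}}a$.
2. Record the first coordinate of $a$, viewed as an element of $\mathbb N_n$.
3. Replace $a$ by $T_{b_{2i}}a$.
4. Make a shift.

Let $W$ list the records of all walks with $t$ rounds. With $\Lambda:=|C|^{s+1}$, we have

$$k=st,\qquad m=n^2|Y|\Lambda^t.$$

Consider one round, and call its functions $\varphi_1,\dots,\varphi_s$, regarded as functions on $\Gamma$. On $L^2(\Gamma\times Y)$ define the contractions

$$(H\psi)(a,b):=\mathbb E_{c\in C}\,\psi(a,b+c),\qquad(U_i\psi)(a,b):=\varphi_i(T_{b_{2i-1}}a)\,\psi(T_{b_{2i}}T_{b_{2i-1}}a,b).$$

The round is described by the operator $HU_1HU_2\cdots HU_sH$. The average over $W$ in the lemma is obtained by applying $t$ such operators to the constant function one and taking the mean. It therefore suffices to bound the norm of each.

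Let $J$ be the operator which averages over $b$. By the choice of $C$, $\|H-J\|\le\lambda$. We claim that, for $1\le i\le j\le s$,

$$\|JU_iHU_{i+1}\cdots HU_jJ\|\le3\delta.\tag{7}$$

To see this, fix the shifts. The indices read in steps $i,\dots,j$ are distinct coordinates of a uniform element of $Y$, each translated by a constant. They are therefore independent and uniform in $F$. On functions of $a$, the operator in (7) thus equals $(A\Phi_iA)\cdots(A\Phi_jA)$, where $\Phi_i$ is multiplication by $\varphi_i$. Replacing both factors $A$ in $A\Phi_iA$ by the projection onto the constants changes it by at most $2\delta$. The resulting operator has norm $|\mathbb E\varphi_i|\le\delta$. This proves (7).

Now write each of the $s+1$ factors $H$ in the round as $J+(H-J)$ and expand. The term without $J$ has norm at most $\lambda^{s+1}$. Each of the $s+1$ terms with exactly one $J$ has norm at most $\lambda^s$.

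Group the remaining terms by the positions of the first and the last $J$. Summing within a group restores the factors $H$ between these positions. By (7), each of the $\binom{s+1}2$ groups has norm at most $3\delta=3\lambda^s$. The operator of a round therefore has norm at most

$$\Big(s+2+3\binom{s+1}2\Big)\lambda^s\le\theta:=6s^2\lambda^s .$$

For fixed $s$, the ratio $\ln(\theta^{-2})/\ln\Lambda$ tends to $s/(s+1)$ as $\lambda\to0$. Choose $s$ with $s/(s+1)>1-\varepsilon/2$. Then choose $\lambda$ so small that

$$\theta^2\le\Lambda^{-(1-\varepsilon/2)},\qquad M^s\le\Lambda^\varepsilon.$$

Finally, let $t$ be the least integer with $\Lambda^t\ge(n^2|Y|)^{2/\varepsilon}$. Then $m$ is polynomial in $n$ and $\Lambda^t\le m\le\Lambda^{t(1+\varepsilon/2)}$. It follows that $n^4\le m^\varepsilon$ and $M^k\le m^\varepsilon$, and that the squared modulus of the average is at most

$$\theta^{2t}\le\Lambda^{-t(1-\varepsilon/2)}\le m^{\varepsilon-1}.\qquad\square$$
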